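\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\polylog}{polylog}

\title{Solving Attention Kernel Regression Faster than Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention kernel regression, introduced by Song, Yin and Zhang, asks for the solution of $\exp(AA^\top)x=b$, where $A\in\R^{n\times d}$ and the exponential is entrywise. Up to a diagonal scaling, this is Gaussian kernel regression. In high dimension the matrix is dense and can be very ill-conditioned, and the best worst-case bound for the solve has been the $O(n^\omega)$ of general elimination.

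We determine how far apart the rows of $A$ must be for this bound to be beaten. If they are pairwise at distance $\Omega(\sqrt{\log n})$, we solve the system, given its matrix, in time $n^{\omega-\Omega(1)}\log(1/\epsilon)$, for any $\omega>2$. Nothing is assumed about the dimension, the row norms or the spectrum. The threshold is sharp: a polynomial saving at any separation $o(\sqrt{\log n})$ would give one for all polynomially conditioned positive definite systems. For rows of a common norm $r\in[1,\sqrt{\log n}]$ at distance at least $\theta r$, our algorithm and our reduction also match quantitatively. The saving in the exponent is $\theta/\log(2+r^{-2}\log n)$, up to factors logarithmic in $1/\theta$.
\end{abstract}

\section{Introduction}

A general $n\times n$ linear system can be solved in $O(n^\omega)$ time, where $\omega$ is the exponent of matrix multiplication~\cite{s69}. Faster algorithms are known for a few classes, among them Laplacians~\cite{st04}, sparse matrices~\cite{pv21,k26}, and matrices that are well-conditioned apart from a few large eigenvalues~\cite{dmy25,ds25}. Kernel matrices of high-dimensional data need not belong to any of these.

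Song, Yin and Zhang~\cite{syz24} proposed regression against the following kernel matrix as a proxy for the attention matrix of a transformer.

\begin{definition}[Attention Kernel Regression, \cite{syz24}]
Given $A\in\R^{n\times d}$ with rows $a_1,\dots,a_n$ and $b\in\R^n$, solve
\[
\min_{x\in\R^n}\|Gx-b\|_2,\qquad\text{where } G_{i,j}=\exp(\langle a_i,a_j\rangle).
\]
\end{definition}

Fast algorithms for applying attention need bounded entries~\cite{as23}, and one motivation of~\cite{syz24} was to find proxies that are tractable under some other structural assumption. Their algorithms still assume $\|a_i\|_2\le1$. The one that reaches residual $\epsilon\|b\|_2$ for every $b$ takes $\wt O(\epsilon^{-2}\kappa n^2+n^3+nd)$ time, where $\kappa$ is the condition number of $G$. It avoids forming $AA^\top$ when $d\gg n$, but it does not speed up the solve. This leaves a basic question: is the attention kernel any easier to solve than a general matrix?

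We show that it is, once the rows are far enough apart, and we locate the threshold.

\subsection{Our Result}

Fix any routine that multiplies $n\times n$ matrices in $O(n^\omega)$ operations, with $2<\omega\le3$. We measure error in the energy norm (Definition~\ref{def:sol}). Replacing $\epsilon$ by $\epsilon/\sqrt\kappa$ gives the residual guarantee of~\cite{syz24}, and changes our running times only inside a logarithm. The bounds below assume that $G$ is given. For $d\le n$, forming it takes $O(n^2d^{\omega-2})$ time, so a polynomial saving holds end to end whenever $d\le n^{1-\Omega(1)}$.

\begin{theorem}[Informal Version of Theorem~\ref{thm:sep}]\label{thm:sep_informal}
Let $\zeta\in(0,1]$ be a constant, and suppose that $\|a_i-a_j\|_2^2\ge2\zeta\log n$ for all $i\ne j$. Then attention kernel regression can be solved to accuracy $\epsilon$, with high probability, in time
\[
\wt O(n^{\omega-\Delta}\log(1/\epsilon)),\qquad\Delta=\Omega((\omega-2)^3\zeta^3).
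\]
\end{theorem}

The dimension and the row norms are arbitrary, and a ridge term is allowed but not needed. With schoolbook multiplication the algorithm is truly subcubic. Since $\Delta$ depends on $\omega$ only through $\omega-2$, it also beats the optimal exponent, unless that exponent is $2$. (The optimal exponent is below $2.372$~\cite{adv25}, and a recent preprint bounds it by $9/4$~\cite{o26}.)

The hypothesis says that the Gaussian kernel matrix of the rows has off-diagonal entries at most $n^{-\zeta}$. For small $\zeta$ this is far from diagonal dominance. Even the ratio of the median eigenvalue to the smallest can be an arbitrarily large power of $n$ (Remark~\ref{rem:ill}). The theorem also applies to Laplace and rational quadratic kernels with the same entry bound, and to arbitrary inputs after a small random perturbation (Remark~\ref{rem:scope}).

Our second result covers rows of every norm, including the unit ball studied in~\cite{syz24}.

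\begin{theorem}[Informal Version of Theorem~\ref{thm:ball}]\label{thm:ball_informal}
Suppose that $\|a_i\|_2=r$ and $\|a_i-a_j\|_2\ge\theta r$ for all $i\ne j$, where $\theta\in(0,1]$. Then the time bound of Theorem~\ref{thm:sep_informal} holds with
\[
\Delta=\Omega\Big(\frac{(\omega-2)^2\,\theta}{\log(2+\theta^{-1}r^{-2}\log n)}\Big).
\]
If we only have $\|a_i\|_2\le r$, the same holds with $\theta^2$ in place of $\theta$.
\end{theorem}

For $r=1$ and constant $\theta$, the time is $n^{\omega-\Omega(1/\log\log n)}\log(1/\epsilon)$. Our third result shows that the threshold in Theorem~\ref{thm:sep_informal} and the shape of the bound in Theorem~\ref{thm:ball_informal} are forced.

\begin{theorem}[Informal Version of Theorem~\ref{thm:hard}]\label{thm:hard_informal}
Let $\theta$ be a small constant and $1\le r\le\sqrt{\log m}$. Every polynomially conditioned $m\times m$ positive definite system reduces to attention kernel regression with $n\le m^{1+a}$ rows of norm $r$ at pairwise distance at least $\theta r$, where
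\[
a=O\Big(\frac{\theta\log(1/\theta)}{\log(2+r^{-2}\log m)}\Big).
\]
\end{theorem}

Since $(\omega-\Delta)(1+a)\le\omega-\Delta+3a$, a saving $\Delta\ge6a$ on these instances gives a saving $\Delta/2$ for general systems. So, for fixed $\omega$, the first bound of Theorem~\ref{thm:ball_informal} is within a factor $O(\log^2(1/\theta))$ of this barrier. Taking $r=\sqrt{\log m}$ and $\theta\to0$ gives a dichotomy. Unless all polynomially conditioned positive definite systems can be solved in $n^{\omega-\Omega(1)}$ time, \emph{a polynomial saving is possible at separation $\Omega(\sqrt{\log n})$ and impossible at separation $o(\sqrt{\log n})$.}

At a fixed small $\theta$, the transition occurs when the logits reach $r^2=\Theta(\log n)$. This is also the threshold of Alman and Song~\cite{as23}, but here the large entries are the easy side. The settings differ in dimension: theirs is $O(\log n)$, while our hard instances have polynomial dimension.

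\subsection{Related Work}

\paragraph{Dense Linear Systems.}
The closest algorithms are those of Derezi\'nski, Musco and Yang~\cite{dmy25} and Derezi\'nski and Sidford~\cite{ds25}. They reach $\wt O(n^2+k^\omega)$ time when $k$ is the effective dimension of a ridge problem, or when all but the top $k$ eigenvalues are on average comparable to the smallest. On our instances $k$ can be $\Omega(n)$. To our knowledge, no $n^{\omega-\Omega(1)}$ bound was known for these instances when $\zeta$ is a small constant.

\paragraph{Kernel and Attention Matrices.}
Sketching and preconditioning for kernels are developed in~\cite{acw17,akk20,swyz21,syz24}, and Tao and Tan~\cite{tt26} study regularized attention kernel regression for spectrum cartography. Near-linear solvers are known for Green's function kernels at homogeneous points in fixed dimension~\cite{sso21}. Backurs, Indyk and Schmidt~\cite{bis17} and Alman, Chu, Schild and Song~\cite{acss20} prove conditional quadratic lower bounds for kernel problems. Our results concern the range between $n^2$ and $n^\omega$.

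\paragraph{Sources of the Techniques.}
Lemma~\ref{lem:pin} is the Gaussian case of the pinning lemma~\cite{m08,rt12}. A low-rank term plus the diagonal of its Schur complement is the approximation of Snelson and Ghahramani~\cite{sg06}, tested as a pre-conditioner in~\cite{cocf16}. Multiplying a covariance entrywise by a mask is known as tapering~\cite{fgn06}. Our two-level analysis establishes the weak approximation property of algebraic multigrid~\cite{b86}, with a coarse space found as in~\cite{hmt11}. Entrywise Chebyshev polynomials were used by Valiant~\cite{v15}, and eigenvalue bounds from separation go back to Narcowich and Ward~\cite{nw91}. Our reduction linearizes the kernel at a small scale, as in~\cite{mw17}. It also matches moments of separated points in logarithmic dimension, as Regev and Vijayaraghavan~\cite{rv17} do for their $\sqrt{\log k}$ threshold on learning mixtures of $k$ Gaussians.

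\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:tech} explains the ideas. Section~\ref{sec:main} states the algorithms and the formal results, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

Logarithms are natural, $n\ge4$, and $\wt O$ hides $\polylog(n)$ factors. We count operations on real numbers, including square roots, $\exp$, $\log$ and Gaussian samples. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, $\|\cdot\|$ is the spectral norm, and $\|x\|_H^2=x^\top Hx$.

We write $X\circ Y$ for the entrywise product, $X^{\circ t}$ for the entrywise power, and $\psi[X]$ for $\psi$ applied entrywise. The matrix $X^{\circ0}$ is all ones. We write $\diag(X)$ for the diagonal part of $X$, and $\corr(X)=\diag(X)^{-1/2}X\diag(X)^{-1/2}$. A \emph{correlation matrix} is a PSD matrix with unit diagonal. The Gaussian kernel matrix is
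\[
K:=\corr(G),\qquad K_{i,j}=\exp(-\|a_i-a_j\|_2^2/2).
\]
For every $t\ge0$, $K^{\circ t}$ is the Gaussian kernel matrix of the points $\sqrt t\,a_i$, so it is a correlation matrix.

For $H\succeq0$, $S\subset[n]$ and $U=[n]\setminus S$, the Schur complement is $H/S=H_{UU}-H_{US}H_{SS}^\dagger H_{SU}$. Equivalently, $x_U^\top(H/S)x_U=\min_{x_S}x^\top Hx$.

\begin{definition}\label{def:sol}
For $H\succ0$, a vector $x'$ is an \emph{$\epsilon$-solution} of $Hx=b$ if $\|x'-H^{-1}b\|_H\le\epsilon\|H^{-1}b\|_H$.
\end{definition}

This notion is unchanged by symmetric diagonal scaling. It implies $\|Hx'-b\|_2\le\epsilon\sqrt{\kappa(H)}\|b\|_2$.

\begin{definition}\label{def:mask}
A symmetric matrix $\Psi$ is a \emph{$\rho$-mask} if $\Psi_{i,i}\ge1$ for all $i$ and $|\corr(\Psi)_{i,j}|\le\rho$ for all $i\ne j$.
\end{definition}

A mask need not be PSD.

\section{Technique Overview}\label{sec:tech}

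\subsection{A Matrix That Is Almost the Identity}

Let $\rho$ be a small negative power of $n$. Eliminate about $\rho n$ random variables, and let $C$ be the correlation matrix of the Schur complement. A potential argument gives $\|C-I\|_F^2=\wt O(n/\rho)$. This uses no kernel structure and says nothing about small eigenvalues.

Now multiply $C$ entrywise by a $\rho$-mask and rescale. The result is $I+E$ with $\|E\|_F^2=\wt O(\rho n)$, so all but $\wt O(\rho n)$ of its eigenvalues lie in $[1/2,3/2]$. For a general matrix, masking changes the system beyond use. For the exponential kernel, we find masks for which $\pm(I+E)\preceq\gamma R$, where $R$ is the rescaled system that we want to solve and $\gamma$ is a small power of $n$. Hence $R$ has few very small eigenvalues. We also show that it has few very large ones.

\subsection{Building the Pre-conditioner}

Block iteration with $R$ cannot find the small eigenvalues in time. Each block product costs about $\rho^{\omega-2}n^\omega$, and the number of iterations would be a large power of $1/\rho$. We iterate with $E$ instead, for only $\polylog(n)$ steps. This does not produce eigenvectors of $R$. It produces a subspace to which every vector of small energy is close, and that suffices for a two-level pre-conditioner. The polynomial iteration count is then paid on a single vector, at $O(n^2)$ per step.

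\subsection{Choosing the Mask}

For rows of bounded norm, the mask is a polynomial in $AA^\top$. Multiplying $G$ entrywise by $AA^\top$ shifts its Taylor series by one degree, which changes the relevant coefficients by a controlled factor.

For arbitrary rows we split $K=K^{\circ(1-\eta)}\circ K^{\circ\eta}$ and use the second factor as the mask. Then $\gamma=1$, but the diagonal scaling comes from $K^{\circ(1-\eta)}$, and we must show that it also controls the large eigenvalues of $K$. It controls those of $K^{\circ t}$ for every $t\le1-\eta$ by a trace bound. We reach $t=1$ by polynomial extrapolation in $t$.

\subsection{Hardness}

A general matrix appears as the linear term of the kernel on very close points. To separate these points, we append a common vector to each of them, and then replace each point by a small cloud of separated points. The features of the cloud span the feature of the original point up to a tiny error. The size of the cloud determines the loss in the reduction.

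\section{Main Result}\label{sec:main}

Our algorithms solve systems in $B\circ K$, where $B$ is any PSD matrix with positive diagonal. With $v_i=\exp(\|a_i\|_2^2/2)$, the choice $B=vv^\top$ gives $G$, and $B=vv^\top+\lambda I$ gives $G+\lambda I$. Both upper bounds use Algorithm~\ref{alg:main}, with different choices of $H'$ and $\Psi$.

\begin{algorithm}[!ht]
\caption{Algorithm for solving $Rx=b$, where $R\in\R^{n\times n}$.}\label{alg:two}
\begin{algorithmic}[1]
\Procedure{TwoLevelSolve}{$R,E,b,k,\beta,\gamma,L,\epsilon$}\Comment{Lemma~\ref{lem:two}}
\State If $6k+1>n$, solve the system directly and return
\State $q\gets2\lceil L/2\rceil$, \quad $\mu\gets260\beta\sqrt{n/k}$
\State Let $P=\sum_{l=0}^{q-1}(-E)^l$ and $Z=R+PRP+e^LE^{2q}$\Comment{never formed}
\State $Y\gets Z\Omega$ for a standard Gaussian $\Omega\in\R^{n\times(6k+1)}$
\State $Q^{-1}\gets Y(Y^\top RY)^{-1}Y^\top+\mu^{-1}(I-Y(Y^\top Y)^{-1}Y^\top)$
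\State \Return the result of $O(\gamma\mu\log(1/\epsilon))$ conjugate gradient steps with pre-conditioner $Q$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Algorithm for solving $Hx=b$, given a matrix $H'$ and a $\rho$-mask $\Psi$.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{KernelSolve}{$H,H',\Psi,b,\rho,k,\beta,\gamma,L,\epsilon$}\Comment{Lemma~\ref{lem:main}}
\State $k_0\gets\lceil\rho n\rceil$, and draw $t$ uniformly from $\{0,\dots,k_0-1\}$
\State Let $S$ be the set of $t$ independent uniform samples from $[n]$, and let $U=[n]\setminus S$
\State $D\gets\diag((H'/S)\circ\Psi_{UU})$
\State $R\gets D^{-1/2}(H/S)D^{-1/2}$, \quad $E\gets\corr((H'/S)\circ\Psi_{UU})-I$
\State $b'\gets D^{-1/2}(b_U-H_{US}H_{SS}^{-1}b_S)$
\State $x'_U\gets D^{-1/2}\cdot\textsc{TwoLevelSolve}(R,E,b',k,\beta,\gamma,2L,\epsilon)$
\State $x'_S\gets H_{SS}^{-1}(b_S-H_{SU}x'_U)$
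\State \Return $x'$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result for Separated Rows]\label{thm:sep}
Fix $\zeta\in(0,1]$. Let $K$ be a Gaussian kernel matrix with $K_{i,j}\le n^{-\zeta}$ for all $i\ne j$. Let $B\succeq0$ have positive diagonal, and let $\epsilon,\delta\in(0,0.1)$. There is an algorithm that, given $K$, $B$ and $b$, outputs an $\epsilon$-solution of $(B\circ K)x=b$ with probability at least $1-\delta$ in time
\[
\wt O(n^{\omega-\Delta}\log(1/\epsilon)\log(1/\delta)),\qquad\Delta=(\omega-2)^3\zeta^3/1600^2.
\]
\end{theorem}

\begin{theorem}[Main Result for Rows of Bounded Norm]\label{thm:ball}
Let $r>0$ and $\theta\in(0,1]$. Suppose that $\|a_i\|_2\le r$ and $\|a_i-a_j\|_2\ge\theta r$ for all $i\ne j$. Let $\vartheta=\theta/2$ if all rows have norm exactly $r$, and $\vartheta=\theta^2/8$ otherwise. Given $AA^\top$, $B$ and $b$, the conclusion of Theorem~\ref{thm:sep} holds with
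\[
\Delta=\frac{(\omega-2)^2\vartheta}{4\log(75h)},\qquad h:=1+\frac{\lceil\vartheta^{-1}\log(4n)\rceil}{r^2}.
\]
\end{theorem}

\begin{theorem}[Main Result for Hardness]\label{thm:hard}
For every $c\ge1$ there is $\theta_0>0$ such that the following holds for every fixed $\theta\in(0,\theta_0]$ and all large $m$. Let $1\le r\le\sqrt{\log m}$ and $\Lambda=\log(2+r^{-2}\log m)$. Let $M\in\R^{m\times m}$ be positive definite with $\kappa(M)\le m^c$. Then there is $A\in\R^{n\times d}$ with
\[
n\le m^{1+O(c\,\theta\log(1/\theta)/\Lambda)},\qquad d=O(m\log m),
\]
whose rows have norm $r$ and pairwise distance at least $\theta r$, such that:
\begin{itemize}
\item The matrix $G=\exp(AA^\top)$ can be computed from $M$ in expected time $\wt O(n^2)$. If $M$ is given as the Gram matrix of vectors in $\R^m$, then $A$ can be computed in that time.
\item For any $g$, an $\epsilon$-solution of $My=g$ can be computed from $O(\log(1/\epsilon))$ many $\frac14$-solutions of systems in $G$, with $O(n^2)$ further work for each.
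\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:sep}, \ref{app:ball} and~\ref{app:hard}.

\section{Conclusion}\label{sec:concl}

Separation can replace bounded entries as the structural assumption for attention kernel regression. At distance $\Omega(\sqrt{\log n})$, the system can be solved polynomially faster than matrix multiplication, whatever its dimension and spectrum. Below that distance it is as hard as a general system.

The saving that we prove is small, and we make no claim about practical speed or finite precision. Its true order as $\zeta\to0$ is open: we obtain $\zeta^3$, and the reduction leaves room for $\sqrt\zeta\log(1/\zeta)$. It is also open whether separation is needed when $d=n^{o(1)}$.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:facts} collects tools. Appendix~\ref{app:two} analyzes Algorithm~\ref{alg:two}, and Appendix~\ref{app:pin} analyzes Algorithm~\ref{alg:main}. Appendices~\ref{app:sep} and~\ref{app:ball} prove the two upper bounds, and Appendix~\ref{app:hard} gives the reduction.

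\section{Preliminary}\label{app:facts}

\subsection{Matrix Facts}

\begin{fact}\label{fac:schur}
Let $H,\Phi\succeq0$, $S\subset[n]$ and $U=[n]\setminus S$.
\begin{enumerate}
\item If $X\preceq Y$, then $X\circ\Phi\preceq Y\circ\Phi$. In particular, $\lambda_{\min}(B\circ X)\ge\lambda_{\min}(X)$ for every correlation matrix $B$.
\item The map $H\mapsto H/S$ is monotone, $\lambda_{\min}(H)I\preceq H/S\preceq H_{UU}$, and $H_{UU}-H/S$ has rank at most $|S|$.
\item $(H/S)\circ\Phi_{UU}\preceq(H\circ\Phi)/S$.
\end{enumerate}
\end{fact}
\begin{proof}
These facts are classical. Part 1 is the Schur product theorem, and Part 2 follows from the two descriptions of $H/S$. For Part 3, pad $H/S$ with zeros to an $n\times n$ matrix $\Sigma\preceq H$. Then $\Sigma\circ\Phi\preceq H\circ\Phi$. The quadratic form on the left does not depend on $x_S$, so we may minimize the one on the right over $x_S$.
\end{proof}

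\begin{lemma}[Theorem 10.6 in \cite{hmt11}]\label{lem:hmt}
Let $Z\in\R^{n\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $s,p\ge2$ with $s+p\le n$, let $\Omega\in\R^{n\times(s+p)}$ be standard Gaussian, and let $\Pi$ be the orthogonal projection onto the range of $Z\Omega$. Then
\[
\E\|(I-\Pi)Z\|\le\Big(1+\sqrt{\frac s{p-1}}\Big)\sigma_{s+1}+\frac{e\sqrt{s+p}}p\Big(\sum_{i>s}\sigma_i^2\Big)^{1/2}.
\]
\end{lemma}

\subsection{Polynomials}

For an integer $q\ge y>0$, we have
\begin{align}\label{eq:tail}
\sum_{l\ge q}\frac{y^l}{l!}\le\Big(\frac yq\Big)^q\sum_{l\ge q}\frac{q^l}{l!}\le\Big(\frac{ey}q\Big)^q.
\end{align}
The Chebyshev polynomial $T_j$ satisfies $|T_j(y)|\le1$ for $|y|\le1$ and $|T_j(y)|\le(2|y|)^j$ for $|y|\ge1$. For $z\ge0$, it satisfies $\frac12(1+\sqrt{2z})^j\le T_j(1+z)\le e^{j\sqrt{2z}}$. Write $\|\psi\|_1$ for the sum of the absolute values of the coefficients of a polynomial $\psi$. The three-term recurrence gives $\|T_j\|_1\le3^j$.

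\begin{lemma}\label{lem:cheb}
For $\theta\in(0,1]$ and $j\ge0$, let $\psi_{j,\theta}(y)=T_j(y+\theta^2/2)/T_j(1+\theta^2/2)$. Then $\psi_{j,\theta}(1)=1$, $\|\psi_{j,\theta}\|_1\le5^j$, and
\[
|\psi_{j,\theta}(y)|\le1/T_j(1+\theta^2/2)\le2e^{-j\theta/2}\qquad\text{for }y\in[-1,1-\theta^2/2].
\]
\end{lemma}
\begin{proof}
The denominator is at least $1$, and at least $\frac12(1+\theta)^j\ge\frac12e^{j\theta/2}$. The shift multiplies $\|T_j\|_1$ by at most $(3/2)^j$.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $0<\eta\le1/144$ and $m\ge1$. There are $t_1,\dots,t_m\in[1/2,1-\eta]$ and $w_1,\dots,w_m\in\R$ such that $\sum_i|w_i|\le2me^{4m\sqrt\eta}$ and
\[
\Big|y-\sum_{i=1}^mw_iy^{t_i}\Big|\le2e^{-m}\qquad\text{for all }y\in(0,1].
\]
\end{lemma}
\begin{proof}
Map $[1/2,1-\eta]$ affinely onto $[-1,1]$, and let the $t_i$ correspond to the zeros of $T_m$. The point $t=1$ is mapped into $[1,1+8\eta]$, where $T_l\le e^{4m\sqrt\eta}$ for all $l\le m$. Let $w_i$ be the value at $t=1$ of the $i$-th Lagrange basis polynomial.

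By discrete orthogonality, the interpolant of the values $\mathrm{sign}(w_i)$ has Chebyshev coefficients of absolute value at most $2$. Its value at $t=1$ is $\sum_i|w_i|$, which gives the first bound.

Write $y=e^{-s}$ and $f(t)=e^{-st}$. For $t\ge1/2$, we have $|f^{(m)}(t)|/m!=s^me^{-st}/m!\le t^{-m}\le2^m$. The interval has length at most $1/2$, so $\prod_i(1-t_i)\le2\cdot8^{-m}e^{4m\sqrt\eta}$. The Lagrange remainder at $t=1$ is therefore at most $2(e^{1/3}/4)^m\le2e^{-m}$.
\end{proof}

\section{A Two-Level Pre-conditioner}\label{app:two}

\begin{lemma}\label{lem:two}
Let $R,E\in\R^{n\times n}$ be symmetric, let $k$ be a positive integer, and let $\beta,\gamma,L\ge1$. Suppose that $R\succeq e^{-L}I$ and that the following hold.
\begin{itemize}
\item Condition 1. $-\gamma R\preceq I+E\preceq\gamma R$.
\item Condition 2. $\|E\|_F^2\le k/4$.
\item Condition 3. At most $k$ eigenvalues of $R$ exceed $\beta$.
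\end{itemize}
Then, with probability at least $0.9$, Algorithm~\ref{alg:two} outputs an $\epsilon$-solution of $Rx=b$ in time
\[
O\big(Ln^2k^{\omega-2}+\gamma\beta\sqrt{n/k}\cdot n^2\log(1/\epsilon)\big).
\]
\end{lemma}
\begin{proof}
If $6k+1>n$, the direct solve takes $O(n^2k^{\omega-2})$ time. Assume otherwise.

{\bf The coarse space.} Let $V$ be spanned by the eigenvectors of $E$ with eigenvalue in $[-1/2,1/2]$, and $W$ by the eigenvectors of $R$ with eigenvalue at most $\beta$. By Conditions 2 and 3, both have codimension at most $k$. The vectors $x\in V\cap W$ with $Px\in W$ form a subspace of codimension at most $3k$. On it,
\[
x^\top Zx\le\beta\|x\|_2^2+\beta\|Px\|_2^2+e^L4^{-q}\|x\|_2^2\le6\beta\|x\|_2^2,
\]
where the second step uses $\|Px\|_2\le2\|x\|_2$ on $V$ and $q\ge L$. Hence $\lambda_{3k+1}(Z)\le6\beta$.

Since $Z\succ0$, the matrix $Y$ has full column rank almost surely. Let $\Pi$ be the orthogonal projection onto its range, and let $\Pi^\perp=I-\Pi$. Lemma~\ref{lem:hmt} with $s=3k$ and $p=3k+1$ gives
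\[
\E\|\Pi^\perp Z\|\le6\beta\big(2+2.3\sqrt{n/k}\big)\le26\beta\sqrt{n/k}.
\]
So with probability at least $0.9$ we have $\Pi^\perp Z\Pi^\perp\preceq\mu I$, which we assume from now on. The three summands of $Z$ are PSD, so
\begin{align}\label{eq:three}
\|\Pi^\perp R^{1/2}\|\le\sqrt\mu,\qquad\|\Pi^\perp PR^{1/2}\|\le\sqrt\mu,\qquad\|\Pi^\perp E^q\|\le e^{-L/2}\sqrt\mu.
\end{align}

{\bf Vectors of small energy are near the coarse space.} By Condition 1, $I+E=R^{1/2}FR^{1/2}$ with $\|F\|\le\gamma$. Since $q$ is even, $I=P(I+E)+E^q$. For every $x$,
\begin{align}\label{eq:wap}
\|\Pi^\perp x\|_2
\le{}&\|\Pi^\perp PR^{1/2}\|\cdot\gamma\|x\|_R+\|\Pi^\perp E^q\|\cdot\|x\|_2\notag\\
\le{}&\sqrt\mu\,\big(\gamma\|x\|_R+e^{-L/2}\|x\|_2\big)\notag\\
\le{}&2\gamma\sqrt\mu\,\|x\|_R,
\end{align}
where the first step uses these two identities, the second step uses Eq.~\eqref{eq:three}, and the last step uses $R\succeq e^{-L}I$.

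{\bf Correctness.} The matrix computed by the algorithm is the inverse of $Q=\Pi R\Pi+\mu\Pi^\perp$. Write $u=\Pi x$ and $w=\Pi^\perp x$, so that $x^\top Qx=\|u\|_R^2+\mu\|w\|_2^2$. By Eq.~\eqref{eq:three}, $\|w\|_R\le\sqrt\mu\|w\|_2$, and hence $\|x\|_R^2\le2x^\top Qx$. By Eq.~\eqref{eq:wap},
\[
\sqrt\mu\|w\|_2\le2\gamma\mu\|x\|_R,\qquad\|u\|_R\le\|x\|_R+\|w\|_R\le3\gamma\mu\|x\|_R.
\]
Therefore $\frac12R\preceq Q\preceq13\gamma^2\mu^2R$. Pre-conditioned conjugate gradient, started at zero, gives an $\epsilon$-solution in $O(\gamma\mu\log(1/\epsilon))$ steps.

{\bf Running time.} Multiplying an $n\times n$ matrix by an $n\times(6k+1)$ matrix takes $O((n/k)^2k^\omega)=O(n^2k^{\omega-2})$ time. Computing $Y$ takes $O(L)$ such products, and forming $Q^{-1}$ takes $O(n^2k^{\omega-2})$ time. Each conjugate gradient step takes $O(n^2)$ time.
\end{proof}

\section{Random Elimination and Masking}\label{app:pin}

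\begin{lemma}[Pinning]\label{lem:pin}
Let $H'\succeq e^{-L}I$ be a correlation matrix, and draw $S$ as in Algorithm~\ref{alg:main}. Then
\[
\E\|\corr(H'/S)-I\|_F^2\le n^2L/k_0.
\]
\end{lemma}
\begin{proof}
Let $f(S)=\sum_{i\notin S}(L+\log(H'/S)_{i,i})$. By Fact~\ref{fac:schur}, every term lies in $[0,L]$. Let $C=\corr(H'/S)$. Adding an index $j\notin S$ to $S$ deletes one term and multiplies each remaining $(H'/S)_{i,i}$ by $1-C_{i,j}^2$. So $f$ drops by at least $\sum_{i\ne j}C_{i,j}^2$. For $j$ uniform in $[n]$, the expected drop is at least $\|C-I\|_F^2/n$. The total drop over $k_0$ successive samples is at most $nL$. Averaging over $t\in\{0,\dots,k_0-1\}$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:main}
Let $L\ge1$, $1\le\gamma\le e^L$, $\beta\ge1$ and $1/n\le\rho\le1$, and let $k\ge40\rho nL$ be an integer. Let $H,H'\succeq e^{-L}I$ be correlation matrices, and let $\Psi$ be a $\rho$-mask. Suppose that
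\begin{itemize}
\item some $\Phi$ satisfies $-\Phi\preceq\Psi\preceq\Phi$ and $H'\circ\Phi\preceq\gamma H$;
\item for every $S$ with $|S|<k_0$, the matrix $R$ in Algorithm~\ref{alg:main} has at most $k$ eigenvalues above $\beta$.
\end{itemize}
Then $O(\log(1/\delta))$ runs of Algorithm~\ref{alg:main} give an $\epsilon$-solution of $Hx=b$ with probability at least $1-\delta$. Each run takes time
\begin{align}\label{eq:time}
O\big(Ln^2k^{\omega-2}+\gamma\beta\rho^{-1/2}n^2\log(1/\epsilon)\big).
\end{align}
If $\rho=\Theta(n^{-\alpha})$ with $\alpha\le(\omega-2)/32$, and $L=\wt O(1)$, $k=\wt O(\rho n)$ and $\gamma\beta=\wt O(n^{(\omega-2)/4}/\rho)$, then this time is $\wt O(n^{\omega-(\omega-2)\alpha}\log(1/\epsilon))$.
\end{lemma}
\begin{proof}
{\bf Correctness.} We check the hypotheses of Lemma~\ref{lem:two}. Note that $\Phi\succeq0$. By Fact~\ref{fac:schur},
\[
\pm(H'/S)\circ\Psi_{UU}\preceq(H'/S)\circ\Phi_{UU}\preceq(H'\circ\Phi)/S\preceq\gamma\cdot H/S.
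\]
Scaling by $D^{-1/2}$ gives Condition 1. Comparing diagonals in the hypothesis gives $\Psi_{i,i}\le\Phi_{i,i}\le\gamma$. So $D\preceq\gamma I$ and $R\succeq e^{-2L}I$.

Off the diagonal, $E_{i,j}=\corr(H'/S)_{i,j}\cdot\corr(\Psi)_{i,j}$, and the diagonal of $E$ is zero. By Lemma~\ref{lem:pin} and Markov's inequality, with probability at least $0.9$,
\[
\|E\|_F^2\le10\rho^2n^2L/k_0\le10\rho nL\le k/4.
\]
This is Condition 2, and Condition 3 is assumed.

So with probability at least $0.8$, the vector $x'_U$ is an $\epsilon$-solution of the Schur complement system. Let $x^*=H^{-1}b$. The back substitution gives
\[
\|x'-x^*\|_H=\|x'_U-x^*_U\|_{H/S}\le\epsilon\|x^*_U\|_{H/S}\le\epsilon\|x^*\|_H.
\]

{\bf Running time.} The Schur complements take $O(n^2k_0^{\omega-2})$ time, and $k_0\le k$. Lemma~\ref{lem:two} and $n/k\le1/\rho$ give Eq.~\eqref{eq:time}. Under the final assumptions, the first term has exponent $\omega-(\omega-2)\alpha$. The second has exponent $2+(\omega-2)/4+3\alpha/2\le2+(\omega-2)/2$, which is smaller.

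{\bf Failure probability.} Among the runs, return the output with the smallest value of $x^\top Hx-2b^\top x=\|x-x^*\|_H^2-\|x^*\|_H^2$. It is an $\epsilon$-solution if any run succeeds.
\end{proof}

\section{Attention Kernel Regression for Separated Rows}\label{app:sep}

In this section, $K$ is a Gaussian kernel matrix with off-diagonal entries at most $n^{-\zeta}$. We set
\begin{align}\label{eq:j}
j=\lceil32\zeta^{-1}\log n\rceil\le33\zeta^{-1}\log n,\qquad\theta^2=\frac{\zeta\log n}{2j},\qquad\psi=\psi_{j,\theta}.
\end{align}
Then $\theta\le1$ and $j\theta/2\ge2\log n$, so the bound in Lemma~\ref{lem:cheb} is at most $2/n^2\le1/(2n)$.

\subsection{The Smallest Eigenvalue}

A crude bound is enough here, because only its logarithm enters the running time.

\begin{lemma}\label{lem:min}
We have $\lambda_{\min}(K)\ge(16n)^{-1}(100j^2n)^{-j}$.
\end{lemma}
\begin{proof}
Let $\|x\|_\infty=1$, and say $|x_1|=1$. Translating the points and restricting to their span, we may assume that $a_1=0$ and $d\le n$. Let $s_i=\|a_i\|_2^2$ and $y_i=x_ie^{-s_i/2}$. For $i>1$, we have $s_i\ge2\zeta\log n=4j\theta^2$.

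The Taylor series gives $\|x\|_K^2=\sum_l\|\sum_iy_ia_i^{\otimes l}\|_2^2/l!$. Since $s_i^l=\langle I_d^{\otimes l},a_i^{\otimes2l}\rangle$, the Cauchy--Schwarz inequality gives, for $l\le j$,
\begin{align}\label{eq:moment}
\Big|\sum_iy_is_i^l\Big|\le\sqrt{n^l(2l)!}\,\|x\|_K\le(2j\sqrt n)^j\|x\|_K.
\end{align}

Let $p(s)=\psi(1-s/(8j))$. Then $p(0)=1$ and $\|p\|_1\le2\cdot5^j$. For $s\ge4j\theta^2$, the argument $z=1-s/(8j)+\theta^2/2$ of $T_j$ is at most $1$. If $z<-1$, then $|T_j(z)|\le(s/(4j))^j\le e^{s/4}$. So $|p(s)|e^{-s/2}\le1/(2n)$ for all such $s$. Hence
\[
\frac12\le\Big|\sum_iy_ip(s_i)\Big|\le2(10j\sqrt n)^j\|x\|_K,
\]
where the first step isolates the term $i=1$ and the second step uses Eq.~\eqref{eq:moment}. Finally, $\|x\|_2^2\le n$.
\end{proof}

\subsection{The Large Eigenvalues}

\begin{lemma}\label{lem:large}
Let $B$ be a correlation matrix and $H_t=B\circ K^{\circ t}$. Let $0<\eta\le1/144$, $1/n\le\rho\le1$, $k_0=\lceil\rho n\rceil$ and $|S|<k_0$. Let $D=\diag(H_{1-\eta}/S)$. Then $D^{-1/2}(H_1/S)D^{-1/2}$ has at most $10jk_0$ eigenvalues above $1+6je^{12j\sqrt\eta}/\rho$.
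\end{lemma}
\begin{proof}
We have $D\succ0$, by Lemma~\ref{lem:min} applied to $K^{\circ(1-\eta)}$ and Fact~\ref{fac:schur}. All vectors below lie in $\R^U$.

{\bf Step 1: smaller powers.} Let $0\le t\le1-\eta$. By Fact~\ref{fac:schur},
\[
(H_t/S)\circ(K^{\circ(1-\eta-t)})_{UU}\preceq H_{1-\eta}/S.
\]
Comparing diagonals shows that the PSD matrix $D^{-1/2}(H_t/S)D^{-1/2}$ has trace at most $n$. So at most $k_0$ of its eigenvalues exceed $1/\rho$. Also, $(H_t)_{UU}-H_t/S$ has rank at most $k_0$. Hence there is a subspace $V_t$ of codimension at most $2k_0$ such that
\begin{align}\label{eq:Vt}
0\le x^\top(H_t)_{UU}x\le\rho^{-1}x^\top Dx\qquad\text{for all }x\in V_t.
\end{align}

{\bf Step 2: the identity.} The off-diagonal entries of $K^{\circ1/(2j)}$ lie in $[0,e^{-\theta^2}]\subset[0,1-\theta^2/2]$. By Lemma~\ref{lem:cheb} and diagonal dominance, $\psi[K^{\circ1/(2j)}]\succeq I/2$. Write $\psi(y)=\sum_lc_ly^l$ and multiply entrywise by $B$. This gives $\sum_{l=0}^jc_lH_{l/(2j)}\succeq I/2$. So for $x\in\bigcap_{l=0}^jV_{l/(2j)}$,
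\begin{align}\label{eq:id}
\|x\|_2^2\le2\cdot5^j\rho^{-1}x^\top Dx\le e^{2j}x^\top Dx,
\end{align}
where the first step uses Eq.~\eqref{eq:Vt} and the second step uses $\rho^{-1}\le n$ and $j\ge32\log n$.

{\bf Step 3: extrapolation.} Apply Lemma~\ref{lem:extra} with $m=3j$. Since the entries of $B$ lie in $[-1,1]$,
\[
\Big\|H_1-\sum_iw_iH_{t_i}\Big\|\le2ne^{-3j}\le e^{-2j}.
\]
Let $x$ lie in all the spaces $V_{l/(2j)}$ and $V_{t_i}$. Their intersection has codimension at most $2k_0(4j+1)\le10jk_0$. Then
\begin{align*}
x^\top(H_1/S)x
\le{}&x^\top(H_1)_{UU}x\\
\le{}&e^{-2j}\|x\|_2^2+\sum_i|w_i|\,x^\top(H_{t_i})_{UU}x\\
\le{}&\big(1+6je^{12j\sqrt\eta}/\rho\big)\,x^\top Dx,
\end{align*}
where the last step uses Eq.~\eqref{eq:Vt} and Eq.~\eqref{eq:id}. The Courant--Fischer theorem finishes the proof.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
After a diagonal scaling, $B$ is a correlation matrix. Set
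\[
\eta=\Big(\frac{(\omega-2)\zeta}{1600}\Big)^2,\qquad\alpha=\zeta\eta,\qquad\rho=n^{-\alpha}.
\]
We apply Lemma~\ref{lem:main} with $H=H_1$, $H'=H_{1-\eta}$ and $\Psi=\Phi=K^{\circ\eta}$. This is a PSD $\rho$-mask with unit diagonal, and $H'\circ\Phi=H$, so $\gamma=1$.

Both $K$ and $K^{\circ(1-\eta)}$ are Gaussian kernel matrices with off-diagonal entries at most $n^{-\zeta/2}$. By Lemma~\ref{lem:min} for $\zeta/2$ and Fact~\ref{fac:schur}, we may take $L=O(\zeta^{-1}\log n\log(n/\zeta))$.

By Eq.~\eqref{eq:j}, $12j\sqrt\eta\le\frac14(\omega-2)\log n$. So Lemma~\ref{lem:large} allows
\[
k=\max\{\lceil40\rho nL\rceil,10jk_0\}=\wt O(\rho n),\qquad\beta=1+6jn^{(\omega-2)/4}/\rho.
\]
Lemma~\ref{lem:main} now gives the theorem with $\Delta=(\omega-2)\alpha$.
\end{proof}

\begin{remark}\label{rem:scope}
The algorithm reads $K$ and never the points. By Schoenberg's theorem~\cite{s38}, the matrices of the kernels $e^{-\|x-y\|_1}$, $e^{-\|x-y\|_2}$ and $(1+\|x-y\|_2^2)^{-s}$, $s>0$, are Gaussian kernel matrices of other points. So the theorem covers them whenever their off-diagonal entries are at most $n^{-\zeta}$.

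It also gives a smoothed bound. Let $A$ be arbitrary with $d\ge\log n$, and add independent $N(0,\sigma^2d^{-1}\log n)$ noise to each entry, for a constant $\sigma\in(0,1]$. A standard Gaussian in $\R^d$ lies in any given ball of radius $t\sqrt d$ with probability at most $(\sqrt e\,t)^d$. Take $t=e^{-4}$ and a union bound over pairs. With probability at least $1-1/n$, the hypothesis holds with $\zeta=e^{-8}\sigma^2$.
\end{remark}

\section{Attention Kernel Regression for Rows of Bounded Norm}\label{app:ball}

We use the notation of Theorem~\ref{thm:ball}. Let $X=AA^\top/r^2$ and $j_0=\lceil\vartheta^{-1}\log(4n)\rceil$. Then $h=1+j_0/r^2$ and $G=\sum_{l\ge0}\frac{r^{2l}}{l!}X^{\circ l}$, with $0\preceq X^{\circ l}\preceq nI$.

\begin{lemma}\label{lem:polymask}
For every $j\ge0$ there is a polynomial $\psi$ of degree $j$ with $\|\psi\|_1\le5^j$ such that $\psi[X]$ is a $2e^{-\vartheta j}$-mask.
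\end{lemma}
\begin{proof}
If all norms equal $r$, then $X$ has unit diagonal and its other entries lie in $[-1,1-\theta^2/2]$. So Lemma~\ref{lem:cheb} applies. Otherwise take $\psi(y)=(1+y)^j$. For distinct rows $u,v$ of $A/r$,
\[
(1+\|u\|_2^2)(1+\|v\|_2^2)-(1+\langle u,v\rangle)^2\ge\|u-v\|_2^2\ge\theta^2.
\]
So the off-diagonal entries of $\corr(\psi[X])$ lie between $0$ and $(1-\theta^2/4)^{j/2}\le e^{-j\theta^2/8}$.
\end{proof}

\begin{lemma}\label{lem:shift}
We have $G\succeq\frac12(5h)^{-j_0}I$ and $G\circ X\preceq15h\cdot G$.
\end{lemma}
\begin{proof}
Take $\psi(y)=\sum_lc_ly^l$ from Lemma~\ref{lem:polymask} with $j=j_0$. Then $\psi[X]$ is a $\frac1{2n}$-mask, so $\psi[X]\succeq I/2$. For $l\le j_0$, we have $X^{\circ l}\preceq l!\,r^{-2l}G\preceq h^{j_0}G$. Hence
\[
I/2\preceq\sum_l|c_l|X^{\circ l}\preceq(5h)^{j_0}G.
\]
Next let $q=\lceil5er^2h\rceil$. Since $r^2h\ge j_0\ge4$, we have $2j_0\le q\le14r^2h$. Then
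\begin{align*}
G\circ X
={}&\sum_{l=1}^q\frac l{r^2}\cdot\frac{r^{2l}}{l!}X^{\circ l}+\sum_{l\ge q}\frac{r^{2l}}{l!}X^{\circ(l+1)}\\
\preceq{}&14h\cdot G+n(5h)^{-q}I\\
\preceq{}&15h\cdot G,
\end{align*}
where the second step uses Eq.~\eqref{eq:tail}, and the last step uses the first claim and $5^{j_0}\ge2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Scale $B$ to a correlation matrix, and let $H=B\circ K$. Set
\[
\alpha=\frac{(\omega-2)\vartheta}{4\log(75h)}\le\frac{\omega-2}{32},\qquad\rho=4n^{-\alpha},\qquad j=\lfloor\alpha\vartheta^{-1}\log n\rfloor.
\]

{\bf Easy cases.} If $\rho\ge1$, a direct solve meets the time bound. If $r^2\ge2\theta^{-2}\log(2n)$, then $\|H-I\|\le1/2$ and plain conjugate gradient suffices. In the remaining case $\alpha\ge1/\log n$, so $1/\theta$, $j_0$, $\log h$ and $r^2$ are all $\wt O(1)$. Since $\lambda_{\min}(H)\ge\lambda_{\min}(K)\ge e^{-r^2}\lambda_{\min}(G)$, Lemma~\ref{lem:shift} gives $H\succeq e^{-L}I$ for some $L=\wt O(1)$ with $L\ge\log n$.

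{\bf The mask.} Take $\psi(y)=\sum_lc_ly^l$ of degree $j$ from Lemma~\ref{lem:polymask}. Then $\Psi=\psi[X]$ is a $\rho$-mask, because $2e^{-\vartheta j}\le2e^\vartheta n^{-\alpha}\le\rho$. Let $\Phi=\sum_l|c_l|X^{\circ l}$, so that $-\Phi\preceq\Psi\preceq\Phi$. Iterating Lemma~\ref{lem:shift} gives $G\circ X^{\circ l}\preceq(15h)^lG$. Therefore $G\circ\Phi\preceq\gamma G$ with
\[
\gamma=(75h)^j\le n^{(\omega-2)/4}.
\]
This inequality survives diagonal scaling and entrywise multiplication by $B$, so $H\circ\Phi\preceq\gamma H$.

{\bf Conclusion.} Apply Lemma~\ref{lem:main} with $H'=H$ and $k=\lceil40\rho nL\rceil$. The matrix $R$ has diagonal entries $1/\Psi_{i,i}\le1$. So its trace is at most $n$, and we may take $\beta=1/\rho$. This gives $\Delta=(\omega-2)\alpha$.
\end{proof}

\section{Hardness Below the Threshold}\label{app:hard}

We use the notation of Theorem~\ref{thm:hard}, with $\theta_0\le1/50$. Let
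\[
q=\lceil100c\,\Lambda^{-1}\log m\rceil,\qquad p=\lceil44\theta q\rceil,\qquad N=\binom{p+q}p.
\]
Both $p$ and $q$ tend to infinity with $m$, and $p\le q$. So
\begin{align}\label{eq:N}
N\le4^q,\qquad N\le(2eq/p)^p\le(8\theta)^{-p}=m^{O(c\,\theta\log(1/\theta)/\Lambda)}.
\end{align}
We choose $\theta_0$ small enough that $N<m$.

Put $y=r^{-2}\log m\ge1$. We have $y\ge(2+y)/3$ and $\Lambda\le(2/e)\sqrt{2+y}$. These give $q/(16er^2)\ge\sqrt{2+y}=e^{\Lambda/2}$. By Eq.~\eqref{eq:tail},
\begin{align}\label{eq:tail2}
\sum_{l>q}\frac{r^{2l}}{l!}\le16^{-q}e^{-q\Lambda/2}\le16^{-q}m^{-50c}.
\end{align}
Let $\phi(a)=\bigoplus_{l\ge0}a^{\otimes l}/\sqrt{l!}$, so that $\langle\phi(a),\phi(a')\rangle=\exp(\langle a,a'\rangle)$.

\subsection{A Separated Cloud That Replaces One Point}

\begin{lemma}\label{lem:cloud}
In expected time $\wt O(N^3)$ we can find unit vectors $z_0,\dots,z_N\in\R^p$ and weights $w_1,\dots,w_N\in[-1,1]$ such that $\|z_i\pm z_{i'}\|_2\ge2\theta$ for all $i\ne i'$, and
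\[
\Big\|\phi(r'z_0)-\sum_{i=1}^Nw_i\phi(r'z_i)\Big\|_2\le2m^{-25c}\qquad\text{for all }r'\in[0,r].
\]
\end{lemma}
\begin{proof}
Suppose the points of the sphere within $2\theta$ of a given unit vector have measure $\nu$. Their multiples by factors in $[1-2\theta,1]$ fill at least a $2\theta\nu$ fraction of the unit ball, and lie in a ball of radius $4\theta$. So $\nu\le(4\theta)^p/(2\theta)$. By Eq.~\eqref{eq:N}, $2N$ such caps have total measure at most $2^{-p}/\theta\le1/2$. We can therefore choose the $z_i$ one at a time by rejection sampling.

There are only $N$ monomials of degree at most $q$ in $p$ variables. So some nontrivial linear combination of the $N+1$ point evaluations vanishes on all of them. Renumber so that $z_0$ has the largest coefficient in absolute value, and divide by it. This gives $z_0^{\otimes l}=\sum_{i\ge1}w_iz_i^{\otimes l}$ for all $l\le q$, with $|w_i|\le1$. By Eq.~\eqref{eq:tail2}, the higher degrees contribute at most $(N+1)4^{-q}m^{-25c}\le2m^{-25c}$.
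\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Scale $M$ to have unit diagonal. Then $M\succeq m^{-c}I$, and $M$ is the Gram matrix of unit vectors $u_1,\dots,u_m\in\R^m$. Let $\tau=m^{-c}$ and $r'=\sqrt{r^2-\tau^2}\ge r/2$.

{\bf Step 1: the instance.} Take the vectors of Lemma~\ref{lem:cloud}, and write $z_i=\xi_iz_0+z_i^\perp$ with $z_i^\perp\perp z_0$. For $i\ge1$,
\[
\|z_i^\perp\|_2^2=\tfrac14\|z_i-z_0\|_2^2\,\|z_i+z_0\|_2^2\ge2\theta^2,
\]
since one factor is at least $2$ and the other is at least $4\theta^2$.

Consider a space with one distinguished coordinate and one block of $p$ coordinates for each pair $(l,\sigma)\in[m]\times\{\pm1\}$. Let $z_{l,\sigma,i}$ have $\xi_i$ in the distinguished coordinate, $z_i^\perp$ in block $(l,\sigma)$, and zeros elsewhere. Each pair $(l,\sigma)$ thus has an isometric copy of the cloud. All copies of $z_0$ equal the same vector $z_*$. For $i\ge1$, the vectors $z_{l,\sigma,i}$ are pairwise at distance at least $2\theta$.

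The rows of $A$ are
\[
a_{l,\sigma,i}=(\sigma\tau u_l,\ r'z_{l,\sigma,i}),\qquad l\in[m],\ \sigma\in\{\pm1\},\ i\in[N].
\]
They have norm $r$ and pairwise distance at least $\theta r$. We have $n=2mN$ and $d=m+1+2mp$. Each inner product can be computed from one entry of $M$ in $O(p)$ time, and $N^3\le n^2$. This proves the first item.

{\bf Step 2: the embedded matrix.} Let $F$ be the linear map whose columns are $\phi(\sigma\tau u_l)\otimes\phi(r'z_{l,\sigma,i})$, so that $F^\top F=G$. Let $\varphi=e^{-r'^2/2}\phi(r'z_*)$, a unit vector. Let $V$ have the $m$ columns
\[
V_l=\frac{\phi(\tau u_l)-\phi(-\tau u_l)}{2\tau}\otimes\varphi.
\]
Its Gram matrix is $\wh M=\tau^{-2}\sinh[\tau^2M]$. The Taylor series gives $0\preceq\wh M-M\preceq m\tau^4I$, so
\begin{align}\label{eq:Mhat}
M\preceq\wh M\preceq(1+m^{-2})M.
\end{align}

Let $\Pi$ be the orthogonal projection that keeps the odd degrees in the first tensor factor and the direction $\varphi$ in the second. Then $\Pi V=V$ and $\Pi F=VW^\top$, where the nonzero entries of $W\in\R^{n\times m}$ are
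\[
W_{(l,\sigma,i),l}=\sigma\tau\exp(r'^2(\xi_i-1/2)).
\]
By Lemma~\ref{lem:cloud}, applied to the copies $(l,+1)$ and $(l,-1)$, the distance from $V_l$ to the range of $F$ is at most $\tau^{-1}e^{\tau^2/2}\cdot2m^{-25c}\le4m^{-24c}$.

{\bf Step 3: one call.} Given $g$, let $x'$ be a $\frac14$-solution of $Gx=Wg$, and output $y'=W^\top x'$. For the analysis, let $\wh y=\wh M^{-1}g$ and $f=V\wh y$. Then
\[
F^\top f=F^\top\Pi V\wh y=W\wh M\wh y=Wg.
\]
So for the exact solution $x^*$, the vector $Fx^*$ is the orthogonal projection of $f$ onto the range of $F$. In particular, $\|x^*\|_G\le\|f\|_2$. Since $\|\wh y\|_1\le m^c\|f\|_2$, we also have
\[
\|Fx^*-f\|_2\le4m^{-23c}\|f\|_2\le\tfrac14\|f\|_2.
\]
Therefore
\[
\|y'-\wh y\|_{\wh M}=\|\Pi(Fx'-f)\|_2\le\|x'-x^*\|_G+\|Fx^*-f\|_2\le\tfrac12\|f\|_2.
\]
By Eq.~\eqref{eq:Mhat}, $\|f\|_2\le\|M^{-1}g\|_M$ and $\|\wh y-M^{-1}g\|_M\le m^{-2}\|M^{-1}g\|_M$. So $y'$ is a $\frac34$-solution of $My=g$.

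{\bf Step 4: refinement.} Apply Step 3 to the current residual and add its output to the current solution. Each round multiplies the error in the $M$-norm by at most $3/4$, and takes $O(m^2+n)$ time besides the call. After $O(\log(1/\epsilon))$ rounds we have an $\epsilon$-solution.
\end{proof}

\begin{remark}\label{rem:ill}
Let $r=\sqrt{\log m}$. Take the rows $rz_0,\dots,rz_N$, together with $m$ rows of norm $r$ that are orthogonal to these and to each other. This instance has $n\le2m$ rows and satisfies the hypothesis of Theorem~\ref{thm:sep} with $\zeta=\theta^2$. Lemma~\ref{lem:cloud} gives $\lambda_n(G)\le4m^{-50c}$, while interlacing gives $\lambda_m(G)\ge m-1$. Here $c$ is arbitrary. So removing fewer than $n/4$ top eigenvalues leaves a condition number that is an arbitrarily large power of $n$, even on average.
\end{remark}

\end{document}
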